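\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title[Sample complexity of off-model training]{The Sample Complexity of Off-Model Training for Fully Non-Markovian Stochastic Control: A Dichotomy at $H=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Off-model training solves a stochastic control problem by reweighting one sample drawn under a reference law. We study how large that sample must be for the scalar system $dX=\varrho(t,X|_t,u)dt+dB^H$ with a bounded Lipschitz path-dependent payoff. For $H=\frac12$, a sample of size $\exp(O(\log^2(1/\epsilon)))$, drawn independently of the model, gives the value to accuracy $\epsilon$. Our main result is that this fails for every other Hurst index. If $H\neq\frac12$ and the control has a nondegenerate effect on the drift, then every randomized algorithm needs $\exp(\epsilon^{-c})$ evaluations of the payoff, where $c>0$ is an absolute constant. This includes the rough regime $H<\frac12$, in which the importance sampling weights of all controls have uniformly bounded variance. For explicitly given payoffs the problem is PSPACE-hard, and near-optimal controls cannot always be represented by networks of polynomial size unless $\mathrm{PSPACE}=\mathrm{MA}$. The proof shows that the memory of the noise allows a payoff to cancel, in expectation, the noise which hides the controller's past actions.
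\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a fully non-Markovian control problem, the state of the dynamic programming equation is the entire history of the system. The number of relevant histories grows exponentially with the number of time steps, and the number of time steps grows as a power of the inverse accuracy. A basic question is when Monte Carlo methods can avoid this growth.

Le\~ao, Ohashi and de Souza \cite{LOS} constructed convergent dynamic programming schemes for a large class of such problems. One of their principal examples is
\begin{equation}\label{model}
v(\xi)=\inf_u\E[\xi(X^u)],\qquad dX^u(t)=\varrho(t,X^u|_t,u(t))\,dt+dB^H(t),
\end{equation}
where $B^H$ is a fractional Brownian motion and $\xi$ is a functional of the path. Le\~ao, Ohashi, Scotti and Dias da Silva \cite{LOSD} then proposed to make these schemes scalable by \emph{off-model training}. One sample is drawn under a dominating law, each model and each action is represented by importance sampling weights, and neural networks are fitted backwards in time as in \cite{HPBL}. Their estimates concern a fixed number $m$ of steps and have exponents of order $2^{-m}$. They leave open the cost of reaching a prescribed accuracy in the continuous-time problem.

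There are good reasons to expect domination to make this cost small. For a single expectation, the required sample size is governed by the relative entropy to the reference law \cite{CD}. Regular transition densities remove the curse of dimensionality from a class of Markov decision problems \cite{Rust}. For Brownian drift control, Picard iteration reduces the depth of the nested expectations \cite{BD,EHJK}, and a reduction of depth is also available for non-Markovian optimal stopping \cite{CG}. Moreover, when $H<\frac12$, every bounded drift can be removed by Girsanov's theorem \cite{NO}. Other approaches to fractional systems use signatures \cite{BBHRN}, Markovian approximations \cite{BB} or stochastic Bellman equations \cite{HHL}.

The known negative results do not decide the question. The bounds of \cite{CT,KMN,Pap} concern classes of systems whose dynamics can be chosen adversarially. Those of \cite{HN} concern one family of algorithms, and those of \cite{ZJ,Jaj} concern policy evaluation under partial observation. We know of no superpolynomial lower bound for a fixed, fully observed, scalar system of the form (\ref{model}) with uniformly dominated laws.

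Our main contribution is such a bound. Let $N_H(\epsilon)$ be the number of payoff evaluations needed to compute (\ref{model}) within $\epsilon$, in the worst case over bounded Lipschitz payoffs. For every Lipschitz bounded drift on which the control has a nondegenerate effect, and for small $\epsilon$, we prove that
\begin{equation}\label{dich}
N_{1/2}(\epsilon)\le e^{C\log^2(1/\epsilon)},
\qquad
\exp(\epsilon^{-c})\le N_H(\epsilon)\le\exp(\epsilon^{-3/H})\quad\text{if }H\neq\tfrac12 .
\end{equation}
The first bound is attained by off-model training. The lower bound is unconditional and applies to all algorithms, including those which know the model and choose their paths adaptively. The constant $c$ does not depend on $H$, so the exponent is discontinuous at the Brownian point.

The most significant case is $H<\frac12$. There, any given control can be evaluated from $O(\epsilon^{-2})$ uncontrolled paths, while optimizing requires stretched-exponentially many. Thus a dominating law with well-behaved weights is not sufficient for scalability. The obstruction persists when the payoff is given explicitly: already for $dX=u\,dt+dB^H$, approximating the value is PSPACE-hard.

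The mechanism is as follows. On a short interval the noise is much larger than the drift, so the path of $X$ says very little about the action taken there. If $H=\frac12$, past actions have no further effect once this path is given. If $H\neq\frac12$, the future noise carries information about the past noise. We use it to build a linear functional of $X$ that equals a past action plus an error which is independent of everything the controller knows, up to a negligible remainder. A payoff can then charge the controller, in expectation, a prescribed polynomial of two consecutive actions. This is enough to make the controller act as the prover in an interactive proof.

This embedding (Proposition \ref{read} and Theorem \ref{embed}) is the new step, and several ingredients are borrowed. The approximation lemma behind it belongs to the family of Runge-type results for nonlocal operators \cite{DSV,Buc,RS}. The idea of verifying private information through a correlated signal is familiar from mechanism design \cite{CM}. The games that we embed are built from iterated secret sharing \cite{Sh79,BL} and from the protocols of \cite{LFKN,Sh92,Shen}. The upper bounds in (\ref{dich}) adapt Picard iteration \cite{BD,EHJK} and sparse sampling \cite{KMN}, and are included to complete the dichotomy.

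We do not determine the best exponent $c$. Also, the hard payoffs are path-dependent. No lower bound is claimed for vanilla hedging, or for a terminal payoff combined with a drift that depends only on the current state.

Section \ref{prelim} fixes the model and reviews domination. Section \ref{constr} constructs the hard payoffs. Section \ref{main} states the main results and describes the Monte Carlo scheme. Sections \ref{p1}, \ref{p2} and \ref{p3} prove the main results, and Section \ref{p4} proves two technical lemmas.

\section{Preliminaries and a brief review of off-model training}\label{prelim}

Let $B$ be a real Brownian motion with augmented filtration $(\F_t)$. Let $\mathbf C=C([0,1];\R)$, with the supremum norm $\|\cdot\|$, and write $x|_t=x(\cdot\wedge t)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants denoted by $C$ may change from line to line.

Fix $H\in(0,1)$, put $\alpha=H-\frac12$ and choose $\beta\in\{0,\alpha\}$. We set $B^H(t)=\int_0^tK(t,s)dB(s)$, where
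\begin{equation}\label{kernel}
K(t,s)=c_Hs^{-\beta}\Big[t^\beta(t-s)^\alpha-\beta\int_s^tr^{\beta-1}(r-s)^\alpha dr\Big]
\end{equation}
and $c_H>0$ is such that $\|B^H(t)\|_2=t^H$. The choice $\beta=\alpha$ gives the standard fractional Brownian motion and $\beta=0$ gives the Riemann--Liouville process. Both appear in \cite{LOSD}, and all our results hold for both.

The variable $\|B^H\|$ has moments of all orders, and the modulus of continuity $\omega$ of $B^H$ satisfies $\E\,\omega(h)\le Ch^{H/2}$. Since $K(t,s)(t-s)^{-\alpha}\to c_H$ as $t-s\downarrow0$, uniformly for $s\ge\frac12$, and since $H<1$, all sufficiently small $h$ satisfy
\begin{equation}\label{lnd}
\operatorname{Var}\big(B^H(t+h)\,|\,\F_t\big)\ge h^2,\qquad \tfrac12\le t\le1-h.
\end{equation}

\subsection{The control problem}

A control is a progressively measurable process with values in $\mathbb A=[0,1]$. The state solves (\ref{model}) on $[0,1]$ with $X^u(0)=0$.

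\medskip
\noindent\textbf{Assumption A1:} $|\varrho|\le1$, and
\[
|\varrho(t,x|_t,a)-\varrho(s,y|_s,b)|\le|t-s|+\big\|x|_t-y|_s\big\|+|a-b|.
\]

\noindent\textbf{Assumption A2:} There is $\kappa>0$ such that $\max_a\varrho(t,x|_t,a)-\min_a\varrho(t,x|_t,a)\ge\kappa$ for all $(t,x)$.
\medskip

Let $\mathcal L$ be the set of $1$-Lipschitz functionals $\xi:\mathbf C\to[-1,1]$.

\begin{definition}
For fixed $H$ and $\varrho$, $N_H(\epsilon)$ is the least $N$ for which some randomized algorithm has the following property. For every $\xi\in\mathcal L$, it evaluates $\xi$ at no more than $N$ adaptively chosen paths, and with probability at least $\frac23$ it returns a number within $\epsilon$ of $v(\xi)$.
\end{definition}

The algorithm knows $H$ and $\varrho$, and its computing time is unrestricted. A lower bound for $N_H$ therefore applies to every choice of training law, weights and architecture.

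\subsection{Dominating training laws}

Let $H\le\frac12$ and put $b(t)=\varrho(t,X^u|_t,u(t))$. Then $X^u(t)=\int_0^tK(t,s)(dB(s)+\psi(s)ds)$, where $\psi=b$ if $H=\frac12$, and
\begin{equation}\label{girs}
\psi(t)=C_H\,t^\beta\int_0^t(t-s)^{-1-\alpha}s^{-\beta}b(s)\,ds\qquad\text{if }H<\tfrac12 .
\end{equation}
This is the Abel inversion used in \cite{NO}. In both cases $|\psi|\le C\sup|\varrho|$, so Girsanov's theorem gives
\begin{equation}\label{dom}
\sup_u\int\Big(\frac{d\,\mathrm{Law}(X^u)}{d\,\mathrm{Law}(B^H)}\Big)^2d\,\mathrm{Law}(B^H)\le\exp\big(C\sup|\varrho|^2\big).
\end{equation}
Hence reweighting $O(\epsilon^{-2})$ paths of $B^H$ estimates the cost of any given control within $\epsilon$. Notice, however, that (\ref{girs}) involves past actions, whereas the Brownian weight involves only the current one.

\subsection{Time discretization}

For $m\ge1$, let $s_j=j/m$ and $\mathbb A_m=\{0,\frac1m,\dots,1\}$. Given $\F_{s_j}$-measurable actions $a_j\in\mathbb A_m$, let $\bar X$ be the piecewise linear path with $\bar X(0)=0$ and
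\[
\bar X(s_{j+1})=\bar X(s_j)+\tfrac1m\varrho(s_j,\bar X|_{s_j},a_j)+B^H(s_{j+1})-B^H(s_j).
\]
Let $v_m(\xi)$ be the infimum of $\E[\xi(\bar X)]$ over these actions. The next lemma is proved in Section \ref{p4}.

\begin{lemma}\label{euler}
Under A1, $|v(\xi)-v_m(\xi)|\le Cm^{-H/2}$ for all $\xi\in\mathcal L$, where $C$ depends only on the noise.
\end{lemma}

\section{Construction of the hard payoffs}\label{constr}

Throughout this section $H\neq\frac12$, and $0<\kappa\le\bar\kappa$ are fixed. We work with the reduced system
\[
Z^w(t)=\int_0^tw(s)\,ds+B^H(t),
\]
where $w$ is progressively measurable with values in $[0,\bar\kappa]$. The construction depends on an integer $M\ge M_0(H,\kappa,\bar\kappa)$. A quantity is \emph{polynomially bounded} if it is at most $M^C$ with an absolute exponent $C$. Factors depending on $H,\kappa,\bar\kappa$ are absorbed by increasing $M_0$.

\subsection{Reading past actions}

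For $\phi\in C^2(\R)$ supported in $(1,3)$, define
\[
G_\phi(z)=-\int_z^\infty\phi'(r)(r-z)^{-\alpha}dr .
\]
This function vanishes for $z\ge3$. Integration by parts gives
\begin{equation}\label{tail}
G_\phi(z)=-\alpha\int\phi(r)(r-z)^{-1-\alpha}dr,\qquad z\le1 .
\end{equation}
The two formulas show that $\|G_\phi\|_{C^1(\R)}\le C\|\phi\|_{C^2}$. In the Brownian case the tail (\ref{tail}) would be zero.

\begin{lemma}\label{invert}
Let $0<t_0<t_0+3h<1$ and $g(t)=t^{-\beta}G_\phi((t-t_0)/h)$. Then
\[
-\int_0^1g'(t)B^H(t)\,dt=C_Hh^\alpha\int_0^1s^{-\beta}\phi\Big(\frac{s-t_0}h\Big)dB(s).
\]
In particular, the left side is independent of $\F_{t_0+h}$.
\end{lemma}

\begin{proof}
For either value of $\beta$ we have
\begin{equation}\label{gprime}
|g'(t)|\,\|B^H(t)\|_2\le Ch^{-1}\|\phi\|_{C^2}\,t^{-1/2},
\end{equation}
so the stochastic Fubini theorem applies. By (\ref{kernel}) and $g(1)=0$, the resulting integrand is
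\[
-\int_s^1g'(t)K(t,s)\,dt=-c_Hs^{-\beta}\int_s^1(t^\beta g(t))'(t-s)^\alpha dt .
\]
Now $G_\phi'(z)=-\int_z^\infty\phi''(r)(r-z)^{-\alpha}dr$. With $\mathrm B$ denoting the Beta function,
\[
-\int_y^\infty G_\phi'(z)(z-y)^\alpha dz=\mathrm B(1+\alpha,1-\alpha)\int_y^\infty\phi''(r)(r-y)\,dr=\mathrm B(1+\alpha,1-\alpha)\,\phi(y).
\]
The change of variables $t=t_0+hz$ completes the proof.
\end{proof}

Thus the functional $x\mapsto-\int g'x$ does not see the past noise, but it sees the past drift through the tail (\ref{tail}). The next lemma, proved in Section \ref{p4}, shapes this tail at polynomial cost. Put $J_0=[0,1]$ and $J_1=[-4,-3]$.

\begin{lemma}\label{runge}
There is an absolute constant $C_0$ with the following property. For $\eta\in(0,\frac12]$ and $\iota\in\{0,1\}$ there is $\phi_\iota\in C^2(\R)$, supported in $(1,3)$, such that $\|\phi_\iota\|_{C^2}\le|\alpha|^{-1}\eta^{-C_0}$ and
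\[
|G_{\phi_\iota}-\mathbf 1_{J_\iota}|\le\eta\quad\text{on }J_0\cup J_1\cup(-\infty,-7].
\]
\end{lemma}

Let $n\le M^2$, and set
\[
h=M^{-3},\qquad t_j=\tfrac12+4jh,\qquad I_j=[t_j,t_j+h],\qquad0\le j\le n .
\]
We call $w$ \emph{quiet} if it vanishes outside $I_1\cup\dots\cup I_n$. Its action in period $j$ is summarized by
\[
y_j=\frac1{\ell_j}\int_{I_j}t^{-\beta}w(t)\,dt,\qquad\ell_j=\kappa\int_{I_j}t^{-\beta}dt .
\]
Then $y_0=0$, $0\le y_j\le\bar\kappa/\kappa$, and $y_j$ is $\F_{t_j+h}$-measurable.

\begin{proposition}\label{read}
For $1\le j\le n$ there are a linear map $R_j:\mathbf C\to\R^2$ of polynomially bounded norm, and a centered Gaussian vector $\zeta_j$ of polynomially bounded variance, independent of $\F_{t_j+h}$, such that every quiet $w$ satisfies
\[
R_j(Z^w)=(y_{j-1},y_j)+\zeta_j+e_j .
\]
Here $e_j$ is $\F_{t_j+h}$-measurable and $\|e_j\|_4\le M^{-20}$.
\end{proposition}

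\begin{proof}
Apply Lemma \ref{runge} with $\eta=M^{-23}$, and put $g(t)=t^{-\beta}G_{\phi_\iota}((t-t_j)/h)$. The component of $R_j$ that reads $y_{j-\iota}$ is
\[
x\longmapsto-\frac1{\ell_{j-\iota}}\int_\tau^1g'(t)x(t)\,dt,
\]
where $\tau\in(0,\frac12)$ is chosen below.

The drift part of $Z^w$ contributes $\ell_{j-\iota}^{-1}\int gw$. In the variable $(t-t_j)/h$, the intervals $I_j$ and $I_{j-1}$ become $J_0$ and $J_1$. Earlier intervals lie in $(-\infty,-7]$, and $g$ vanishes on later ones. This contribution is therefore $\F_{t_j+h}$-measurable, and it differs from $y_{j-\iota}$ by at most $Cn\eta\le CM^{-21}$.

The noise contributes
\[
-\frac1{\ell_{j-\iota}}\int_0^1g'B^H\,dt+\frac1{\ell_{j-\iota}}\int_0^\tau g'B^H\,dt .
\]
The first term is the corresponding component of $\zeta_j$. It has the required properties by Lemma \ref{invert} and (\ref{gprime}). The second is Gaussian and $\F_\tau$-measurable, with $L^4$ norm at most $Ch^{-2}\eta^{-C_0}\tau^{1/2}$. It suffices to take $\tau=M^{-C}$ with a large absolute $C$. The norm of $R_j$ is then polynomially bounded.
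\end{proof}

\subsection{Embedding games into the control problem}

\begin{definition}
A \emph{chain game} has $k$ rounds, messages in $\{0,\dots,J-1\}$ and challenges in $\{1,\dots,p\}$. Its size is $kpJ$. In round $i$ a player announces a message $a_i$, and then a challenge $r_i$ is drawn. With $a_0=0$, the player wins if $a_k=0$ and
\[
(a_{i-1},a_i)\in\mathcal R_i(r_1,\dots,r_{i-1}),\qquad1\le i\le k,
\]
where the sets $\mathcal R_i(\cdot)$ are the rules of the game.

The game is \emph{winnable} if some strategy $a_i=a_i(r_1,\dots,r_{i-1})$ wins for all challenges. It is \emph{hopeless} if the winning probability is at most $\frac14$ whenever, for some filtration $(\mathcal G_i)$, the message $a_i$ is $\mathcal G_i$-measurable, $r_i$ is $\mathcal G_{i+1}$-measurable, and $\PP(r_i=r\,|\,\mathcal G_i)\le2/p$ for all $r$.
\end{definition}

\begin{theorem}\label{embed}
There is an absolute constant $C_1$ such that every chain game of size $M\ge M_0$ determines a payoff $\xi\in\mathcal L$ with the following properties, where $\gamma=M^{-C_1}$.
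\begin{enumerate}
\item[(i)] If the game is winnable, some $w$ with values in $[0,\kappa]$ satisfies $\E[\xi(Z^w)]\le\gamma/10$.
\item[(ii)] If the game is hopeless, every $w$ with values in $[0,\bar\kappa]$ satisfies $\E[\xi(Z^w)]\ge3\gamma/5$.
\item[(iii)] There is a map $x\mapsto r(x)\in\{1,\dots,p\}^k$, independent of the rules, such that $\xi(x)$ depends on the rules only through the sets $\mathcal R_i(r_1(x),\dots,r_{i-1}(x))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n=kJ^2$. Round $i$ occupies the periods $(i-1)J^2<j\le iJ^2$, which we label by the $J^2$ pairs of messages.

\smallskip
\noindent\emph{Step 1: challenges.} For $j=iJ^2$ put $D_i(x)=(x(t_j+4h)-x(t_j+3h))/h$, and let $r_i(x)\equiv\lfloor pD_i(x)\rfloor\pmod p$. If $w$ is quiet, then $D_i(Z^w)=D_i(B^H)$. Given $\mathcal G_i=\F_{t_j+3h}$, this variable is Gaussian with variance at least one, by (\ref{lnd}). A unimodal density $f$ satisfies $\sum_{l\in\mathbb Z}f(z+l)\le1+\max f$. Hence $D_i(B^H)$ modulo one has conditional density at most $2$, and
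\begin{equation}\label{coins}
\PP(r_i=r\,|\,\mathcal G_i)\le2/p,\qquad\PP\big(\operatorname{dist}(pD_i(B^H),\mathbb Z)<\delta\big)\le4\delta .
\end{equation}

\smallskip
\noindent\emph{Step 2: polynomial penalties.} Choose positions $\pi(i,a)\in[0,1]$, for $0\le i\le k$ and $0\le a<J$, at mutual distances at least $1/(2M)$, with $\pi(0,0)=0$ and $\pi(k,0)=1$. Suppose period $j$ belongs to round $i$ and has label $(a,a')$. Put $c_j=0$ if $(a,a')\in\mathcal R_i(r_1,\dots,r_{i-1})$, and $c_j=1$ otherwise. Define
\[
Q_j(y,y')=(y'-y)^2\Big[(y-\pi(i-1,a))^2+(y'-\pi(i,a'))^2+c_j\Big]+\mathbf 1_{\{j=n\}}(y'-1)^2 .
\]
For a quiet control let $\mathcal Q=\sum_jQ_j(y_{j-1},y_j)\ge0$.

Suppose that $(a_i)$ is a winning strategy. In round $i$, keep $y_j$ at $\pi(i-1,a_{i-1})$ before the period labelled $(a_{i-1},a_i)$, and at $\pi(i,a_i)$ from that period on. This is achieved by the quiet control equal to $\kappa y_j$ on $I_j$, and it gives $\mathcal Q=0$.

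Conversely, take any quiet control, and let $a_i$ be the first message minimizing $|y_{iJ^2}-\pi(i,a)|$. It is $\mathcal G_i$-measurable. We claim that these messages win on the event $\{\mathcal Q<M^{-16}\}$. On this event, every period satisfies one of two alternatives. Either $|y_j-y_{j-1}|<M^{-4}$, or
\[
c_j=0,\qquad|y_{j-1}-\pi(i-1,a)|<M^{-4},\qquad|y_j-\pi(i,a')|<M^{-4}.
\]
Since $(n+1)M^{-4}<1/(4M)$, induction shows that $y_j$ is within $jM^{-4}$ of a unique position. This position starts at $\pi(0,0)$ and ends at $\pi(k,0)$. During round $i$ it can change only by a legal move from level $i-1$ to level $i$. Exactly one such move must therefore occur in each round, which proves the claim. If the game is hopeless, (\ref{coins}) now gives
\begin{equation}\label{gap}
\E[\mathcal Q]\ge\tfrac34M^{-16}\quad\text{for every quiet control.}
\end{equation}

\smallskip
\noindent\emph{Step 3: removing the Gaussian error.} Let $\zeta_j'$ be an independent copy of $\zeta_j$. For each value of $c_j$, define the real polynomial $\widetilde Q_j(z)=\E[Q_j(z+\sqrt{-1}\,\zeta_j')]$. The law of $\zeta_j+\sqrt{-1}\,\zeta_j'$ is invariant under multiplication by complex numbers of modulus one. Its nonconstant monomials thus have mean zero, and
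\[
\E[\widetilde Q_j(z+\zeta_j)]=Q_j(z),\qquad z\in\R^2 .
\]
Put $\Theta(x)=\sum_j\widetilde Q_j(R_j(x))$, with $c_j$ computed from $r(x)$. For quiet $w$, the variables $c_j,y_{j-1},y_j,e_j$ are $\F_{t_j+h}$-measurable. Conditioning and Proposition \ref{read} give
\begin{equation}\label{unbiased}
\E[\Theta(Z^w)]=\sum_j\E\big[Q_j\big((y_{j-1},y_j)+e_j\big)\big]=\E[\mathcal Q]+O(M^{-18}),
\end{equation}
uniformly in $w$ and in the rules. We used that $Q_j$ has degree four and bounded coefficients.

\smallskip
\noindent\emph{Step 4: making the payoff Lipschitz.} We have $|\Theta(x)|\le P(1+\|x\|)^4$ with $P$ polynomially bounded. Define
\[
\chi(x)=\min\Big\{1,\ \delta^{-1}\min_i\operatorname{dist}(pD_i(x),\mathbb Z),\ (\delta^{-1}-\|x\|)^+\Big\}.
\]
For quiet $w$, (\ref{coins}) and Markov's inequality give $\PP(\chi(Z^w)<1)\le Ck\delta$. Hence $\E|(1-\chi)\Theta|(Z^w)\le CP\sqrt{k\delta}$. We take $\delta=M^{-C}$ so small that (\ref{unbiased}) remains true for $\chi\Theta$.

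The functional $\chi\Theta$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, for a polynomially bounded $\Lambda$ independent of the rules. Indeed, $|\Theta|$ is polynomially bounded on the support of $\chi$. If $\chi$ is positive on the segment joining $x$ and $x'$, then $r(\cdot)$ is constant there, and $\Theta$ is a fixed polynomial in the $R_j$ on a ball of radius $\delta^{-1}$. Otherwise, both $\chi(x)$ and $\chi(x')$ are at most $\operatorname{Lip}(\chi)\|x-x'\|$.

\smallskip
\noindent\emph{Step 5: enforcing quiet controls.} Set
\[
\Xi(x)=\chi(x)\Theta(x)+\Lambda\Big(x(1)-x(0)-\sum_{j=1}^n\big(x(t_j+h)-x(t_j)\big)\Big).
\]
Given any $w$, let $w'=w\mathbf 1_{I_1\cup\dots\cup I_n}$. Replacing $w$ by $w'$ lowers the second term by exactly $\Lambda\int(w-w')$. It raises the first by at most that amount, because $\|Z^w-Z^{w'}\|\le\int(w-w')$. Thus $\Xi(Z^w)\ge\Xi(Z^{w'})$. For a quiet control the second term has mean zero, so $\E[\Xi(Z^{w'})]=\E[\mathcal Q]+O(M^{-18})$.

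Finally, let $\xi$ be the truncation of $\sigma\Xi$ to $[-1,1]$, where $\sigma=M^{-C}$. For a large absolute $C$ we have $\xi\in\mathcal L$ and
\[
\E|\xi-\sigma\Xi|(Z^w)\le\sigma^2\,\E[\Xi(Z^w)^2]\le\sigma M^{-18}\quad\text{for all }w .
\]
With $\gamma=\sigma M^{-16}$, properties (i) and (ii) follow from Step 2. Property (iii) holds by construction.
\end{proof}

\section{Main results and the Monte Carlo scheme}\label{main}

\subsection{Sample complexity for fractional noise}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following holds. Let $H\in(0,1)\setminus\{\frac12\}$, and let $\varrho$ satisfy A1 and A2. Then, for all $\epsilon\le\epsilon_0(H,\kappa)$,
\[
\exp(\epsilon^{-c})\le N_H(\epsilon)\le\exp(\epsilon^{-3/H}).
\]
\end{theorem}

\begin{remark}
For $H<\frac12$ and $\varrho=\kappa a$ with small $\kappa$, (\ref{dom}) shows that the variance of every importance sampling weight is as small as we please. The exponent $c$ is unaffected.
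\end{remark}

\begin{remark}
Implementing a near-optimal control is as hard as computing the value. If a procedure runs an $\epsilon/2$-optimal control with $N$ payoff evaluations per episode, then averaging over episodes gives $N_H(\epsilon)\le C(N+1)\epsilon^{-2}$.
\end{remark}

\begin{remark}[Model risk in rough volatility]
The log-volatility in \cite{LOSD} is a fractional Ornstein--Uhlenbeck process $dY=\lambda(\varkappa-Y)dt+\nu\,dB^H$, with $\lambda,\nu>0$ and $H<\frac12$. Suppose that $\varkappa$ is only known to be a progressively measurable process in $[\varkappa_0,\varkappa_1]$, where $\varkappa_0<\varkappa_1$. The Lipschitz map
\[
y\longmapsto\nu^{-1}\Big(y-y(0)-\lambda\int_0^\cdot(\varkappa_0-y(s))\,ds\Big)
\]
sends $Y$ to $Z^w$, with $\kappa=\bar\kappa=\lambda(\varkappa_1-\varkappa_0)/\nu$. The lower bound of Section \ref{p1} therefore also applies to worst-case expectations of Lipschitz functionals of $Y$.
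\end{remark}

\subsection{Off-model training for Brownian noise}

Let $H=\frac12$. The training law $\mu$ is the law of the piecewise linear interpolation of $B$ on the grid $s_j=j/m$. Writing $\varrho_j^a=\varrho(s_j,x|_{s_j},a)$, the weights are
\[
L_j^a(x)=\exp\Big(\varrho_j^a\,\big(x(s_{j+1})-x(s_j)\big)-\frac{(\varrho_j^a)^2}{2m}\Big).
\]
Put $S=m^5$. Given a path $x$, let $x^{j,l}$, for $0\le j<m$ and $1\le l\le S$, follow $x$ up to $s_j$ and then continue independently under $\mu$. Define $\widehat\Psi_0=0$ and
\begin{equation}\label{scheme}
\widehat\Psi_{n+1}(x)=\xi(x)+\sum_{j=0}^{m-1}\min_{a\in\mathbb A_m}\frac1S\sum_{l=1}^S\widehat\Psi_n(x^{j,l})\big(\min\{L_j^a(x^{j,l}),3\}-1\big),
\end{equation}
with fresh continuations in every recursive call. Let $\widehat v$ be the average of $\widehat\Psi_n(x)$ over $S$ independent runs with $x\sim\mu$, where $n=\lceil\log_2m\rceil$. The paths in this scheme do not depend on $\varrho$ or $\xi$.

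\begin{theorem}\label{brown}
Let $H=\frac12$. There is an absolute constant $C$ such that, for small $\epsilon$ and $m=\lceil C\epsilon^{-4}\rceil$, the scheme uses at most $\exp(C\log^2(1/\epsilon))$ paths and satisfies $\|\widehat v-v(\xi)\|_2\le\epsilon/2$ for every $\varrho$ obeying A1 and every $\xi\in\mathcal L$. In particular, $N_{1/2}(\epsilon)\le\exp(C\log^2(1/\epsilon))$.
\end{theorem}

\subsection{Explicit payoffs and neural networks}

\begin{theorem}\label{pspace}
Let $H\neq\frac12$ be rational and $\varrho(t,x|_t,a)=a$. From a quantified Boolean formula $\Phi$ one can compute, in polynomial time, a number $\gamma\ge|\Phi|^{-C}$ and a Boolean circuit with the following properties. The circuit evaluates within $\gamma/100$ a payoff $\xi_\Phi\in\mathcal L$ that depends on polynomially many grid values of the path, and
\[
v(\xi_\Phi)\le\gamma/5\ \text{ if $\Phi$ is true},\qquad v(\xi_\Phi)\ge\gamma/2\ \text{ if $\Phi$ is false}.
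\]
Hence approximating the value to inverse polynomial accuracy is PSPACE-hard.
\end{theorem}

A \emph{circuit control} is constant on the intervals of a uniform grid, and its actions are computed by a Boolean circuit from rounded past grid values of $B^H$. Its size is the sum of the number of gates, the number of intervals and the reciprocal of the rounding mesh. A ReLU network with rational weights acting on these inputs is a circuit control, with polynomial overhead in its bit length. Recall that MA is the class of languages with polynomial-size proofs that can be checked in randomized polynomial time.

\begin{corollary}\label{nets}
Unless $\mathrm{PSPACE}=\mathrm{MA}$, the problems of Theorem \ref{pspace} do not all admit $\gamma/10$-optimal circuit controls of polynomial size, whatever time is spent on training.
\end{corollary}

\section{Proof of Theorem \ref{lower}}\label{p1}

\subsection{Reduction to the system $Z^w$}

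Let $\underline\varrho=\min_a\varrho$, and define the $2$-Lipschitz map
\[
\Gamma x=x-\int_0^\cdot\underline\varrho(t,x|_t)\,dt .
\]
For every control $u$ we have $\Gamma X^u=Z^w$, where $w=\varrho-\underline\varrho$ takes values in $[0,2]$. Conversely, every $w$ with values in $[0,\kappa]$ arises in this way. To see this, solve $dX=(\underline\varrho+w)dt+dB^H$, and let $u(t)$ be the smallest $a$ with $\varrho(t,X|_t,a)=\underline\varrho(t,X|_t)+w(t)$. It exists by A2 and continuity.

Take $\xi$ from Theorem \ref{embed} with $\bar\kappa=2$. The payoff $\frac12\xi\circ\Gamma$ belongs to $\mathcal L$. Its value is at most $\gamma/20$ if the game is winnable, and at least $3\gamma/10$ if it is hopeless. Accuracy $\gamma/10$ distinguishes the two cases.

\subsection{A game based on secret sharing}

Fix $d\ge1$ and a prime $q\in(8d,16d]$. The challenges are the $p=q-1$ nonzero elements of the field $\mathbb F_q$. We label all words $\mathbf r$ of at most $d$ challenges as follows. The root has a label $\theta_\emptyset\in\{0,1\}$, and
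\[
\theta_{\mathbf rr}=f_{\mathbf r}(r),\qquad f_{\mathbf r}(z)=\theta_{\mathbf r}+b_{\mathbf r}z,
\]
where the slopes $b_{\mathbf r}$ are independent and uniform in $\mathbb F_q$. This is Shamir's scheme \cite{Sh79}, iterated $d$ times. The words of length $d$ are the leaves.

\begin{lemma}\label{secret}
The joint law of the labels of any set of fewer than $2^d$ leaves is the same for all root labels in $\mathbb F_q$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. For $d\ge1$, at most one child of the root has $2^{d-1}$ or more of the given leaves below it. Given the labels of the children, the subtrees are independent. By induction, the conditional law of the given leaf labels depends only on the label of this exceptional child. That label is uniform whatever the root label is.
\end{proof}

Each labelling defines a chain game with $d+1$ rounds. The messages are the $q^2$ affine functions on $\mathbb F_q$, and the rules are
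\[
a_1(0)=0,\qquad a_i(0)=a_{i-1}(r_{i-1})\quad(2\le i\le d),\qquad a_d(r_d)=\theta_{r_1\cdots r_d},
\]
the last being checked in round $d+1$.

If $\theta_\emptyset=0$, announcing $a_i=f_{r_1\cdots r_{i-1}}$ and $a_{d+1}=0$ always wins. Suppose $\theta_\emptyset=1$. Whenever $a_i(0)\neq\theta_{r_1\cdots r_{i-1}}$, the functions $a_i$ and $f_{r_1\cdots r_{i-1}}$ agree at no more than one point. Unless $r_i$ is that point, the discrepancy passes to the next round. The winning probability is thus at most $2d/p\le\frac14$, and the game is hopeless.

\subsection{The lower bound}

The game has size $M\le Cd^4$. By Theorem \ref{embed}(iii), each evaluation of $\frac12\xi\circ\Gamma$ can be simulated by looking up one leaf label.

Consider an algorithm making fewer than $2^d$ evaluations, and fix its internal randomness. Any given transcript occurs precisely when a specified set of fewer than $2^d$ leaves carries specified labels. By Lemma \ref{secret}, the output has the same law for $\theta_\emptyset=0$ and $\theta_\emptyset=1$. The algorithm cannot identify both cases with probability $\frac23$. Therefore
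\[
N_H(M^{-C_1}/10)\ge2^d .
\]
Taking $d=\lfloor\epsilon^{-1/(5C_1)}\rfloor$ proves the lower bound with $c=1/(6C_1)$.

\subsection{The upper bound}

We apply sparse sampling \cite{KMN} to $v_m(\xi)$, with $m=\lceil C\epsilon^{-2/H}\rceil$. A node at depth $j$ consists of $B|_{s_j}$ and the past actions. At each node and for each action, draw $m^6$ independent continuations of $B$ over the next interval. Evaluate $\xi$ at depth $m$, and then average and minimize backwards.

By Hoeffding's inequality, each empirical average of the exact continuation values has error larger than $m^{-2}$ with probability at most $2e^{-m^2/2}$. There are at most $(2m^7)^{m+1}$ averages. For large $m$, with probability at least $\frac23$ they are all accurate, and then the error at the root is at most $1/m$. The number of evaluations is at most $(2m^7)^m\le\exp(\epsilon^{-3/H})$. Lemma \ref{euler} concludes the proof. \qed

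\section{Proof of Theorem \ref{brown}}\label{p2}

Let $\E_j$ be conditional expectation under $\mu$ given $x|_{s_j}$, and put $d_j=\E_{j+1}-\E_j$. Brownian increments are independent of the past, so dynamic programming gives $v_m(\xi)=V_0$, where
\[
V_m=\xi,\qquad V_j=\min_{a\in\mathbb A_m}\E_j[V_{j+1}L_j^a].
\]

\smallskip
\noindent\emph{Step 1: a fixed point.} On $L^2(\mu)$ define
\[
F\Psi=\xi+\sum_{j=0}^{m-1}\min_{a\in\mathbb A_m}\E_j[\Psi(L_j^a-1)].
\]
The weight $L_j^a$ depends only on $x|_{s_{j+1}}$ and $\E_jL_j^a=1$. Hence $\Psi$ may be replaced by $d_j\Psi$ in the $j$-th term. The function
\[
\Psi^\star=\xi+\sum_j(V_j-\E_jV_{j+1})=V_0+\sum_j(V_{j+1}-\E_jV_{j+1})
\]
satisfies $d_j\Psi^\star=V_{j+1}-\E_jV_{j+1}$. It follows that $F\Psi^\star=\Psi^\star$ and $\E_0\Psi^\star=V_0$.

\smallskip
\noindent\emph{Step 2: contraction.} Put $\|\Psi\|_*^2=\sum_je^{8s_j}\|d_j\Psi\|_2^2$, so that $\|\Psi\|_*\le e^4\|\Psi\|_2$. Write $F\Psi-F\Psi'=\sum_i\Delta_i$, where $\Delta_i$ is the difference of the $i$-th terms. Since $\E_i(L_i^a-1)^2\le e^{1/m}-1\le2/m$, we have
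\[
\|\Delta_i\|_2^2\le\tfrac2m\|d_i(\Psi-\Psi')\|_2^2 .
\]
Also $d_j\Delta_i=0$ for $i\le j$, and $\sum_{i>j}e^{-8(s_i-s_j)}\le m/8$. The Cauchy--Schwarz inequality gives
\[
e^{8s_j}\|d_j(F\Psi-F\Psi')\|_2^2\le\frac m8\sum_ie^{8s_i}\|d_j\Delta_i\|_2^2 .
\]
Summing over $j$ gives the first inequality below, and the triangle inequality gives the second:
\begin{equation}\label{contr}
\|F\Psi-F\Psi'\|_*\le\tfrac12\|\Psi-\Psi'\|_*,\qquad\|F\Psi-F\Psi'\|_2\le\sqrt2\,\|\Psi-\Psi'\|_* .
\end{equation}
As $F0=\xi$, both $\|\Psi^\star\|_*$ and $\|\Psi^\star\|_2$ are bounded by an absolute constant.

\smallskip
\noindent\emph{Step 3: sampling error.} Let $\overline\Psi_n(x)$ be the mean of $\widehat\Psi_n(x)$ over the continuations. From now on, $\|\cdot\|_2$ integrates over both $x\sim\mu$ and the continuations.

For each $j$, the largest sampling error in (\ref{scheme}) among the $m+1$ actions has $L^2$ norm at most $2\sqrt{(m+1)/S}\,\|\widehat\Psi_n\|_2$. Moreover, $(L-3)^+\le(L-1)^4$ and $\E_j(L_j^a-1)^8\le Cm^{-4}$. Truncating the weights thus causes an error of at most $Cm^{-2}\|\widehat\Psi_n\|_2$ in each term. Altogether,
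\[
\|\widehat\Psi_{n+1}-F\overline\Psi_n\|_2\le Cm^{-1}\|\widehat\Psi_n\|_2 .
\]
With $E_n=\|\overline\Psi_n-\Psi^\star\|_*$, Jensen's inequality and (\ref{contr}) yield
\[
E_{n+1}\le\tfrac12E_n+Cm^{-1}\|\widehat\Psi_n\|_2,\qquad\|\widehat\Psi_{n+1}-\Psi^\star\|_2\le\sqrt2E_n+Cm^{-1}\|\widehat\Psi_n\|_2 .
\]
For large $m$, induction shows that $E_n$ and $\|\widehat\Psi_n\|_2$ stay bounded by an absolute constant. Consequently $\|\widehat\Psi_n-\Psi^\star\|_2\le C(2^{-n}+m^{-1})$, and $\|\widehat v-V_0\|_2\le C/m$.

Lemma \ref{euler} adds an error of at most $Cm^{-1/4}$. The number of paths is at most $S(mS+1)^n=\exp(O(\log^2m))$. \qed

\section{Proofs of Theorem \ref{pspace} and Corollary \ref{nets}}\label{p3}

\subsection{Proof of Theorem \ref{pspace}}

We write the protocol of \cite{Shen} as a chain game. Let $\Phi=\mathsf Q_1z_1\cdots\mathsf Q_\nu z_\nu\,\varphi$, with $\varphi$ in conjunctive normal form. We may assume that each variable occurs at most three times. Indeed, replace its occurrences by innermost existential copies, tied to it by a cycle of implications. Let $d=\nu(\nu+3)/2$, and take a prime $p\in[24d,48d]$.

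Over $\mathbb F_p$, write a negated variable as $1-z$, and let $P_d$ be the product over all clauses of $1-\prod_{\ell}(1-\ell)$, where $\ell$ runs over the literals of the clause. For a polynomial $f$ with restrictions $f_0,f_1$ to $z_l=0,1$, define
\[
\forall_lf=f_0f_1,\qquad\exists_lf=1-(1-f_0)(1-f_1),\qquad\mathsf L_lf=(1-z_l)f_0+z_lf_1 .
\]
Let $O_1,\dots,O_d$ be the sequence $\mathsf Q_1,\mathsf L_1,\mathsf Q_2,\mathsf L_1,\mathsf L_2,\dots,\mathsf Q_\nu,\mathsf L_1,\dots,\mathsf L_\nu$, and put $P_{i-1}=O_iP_i$. Each $P_i$ has degree at most three in every variable, and $P_0$ is the truth value of $\Phi$.

The challenges are the elements of $\mathbb F_p$, and the messages are the $p^4$ univariate polynomials of degree at most three. Let $z^0=0$, and obtain $z^i$ from $z^{i-1}$ by resetting the variable of $O_i$ to $r_i$. Put $\vartheta_0=1$ and $\vartheta_i=a_i(r_i)$. Regard $a_i$ as a polynomial in the variable of $O_i$. The rules are
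\[
(O_ia_i)(z^{i-1})=\vartheta_{i-1}\quad(1\le i\le d),\qquad\vartheta_d=P_d(z^d),
\]
the last being checked in round $d+1$.

Let $f_i$ be the restriction of $P_i$ to the line through $z^{i-1}$ in the variable of $O_i$. If $\Phi$ is true, announcing the $f_i$ and then $0$ wins. If $\vartheta_{i-1}\neq P_{i-1}(z^{i-1})$, a legal $a_i$ differs from $f_i$, so $\vartheta_i=P_i(z^i)$ for at most three challenges. If $\Phi$ is false, the winning probability is therefore at most $6d/p\le\frac14$.

The size $M$ is polynomial in $|\Phi|$, and padding ensures $M\ge M_0$. Apply Theorem \ref{embed} with $\kappa=\bar\kappa=1$. Let $\Pi_mx$ interpolate linearly the values $x(j/m)$ truncated to $[-m,m]$. This map is $1$-Lipschitz, and $\sup_u\E\|X^u-\Pi_mX^u\|\le Cm^{-H/2}$. For a suitable $m$ polynomial in $M$, the payoff $\xi_\Phi=\xi\circ\Pi_m$ has the stated values.

It remains to check computability. The rules and the challenges can be evaluated in polynomial time on rational inputs. The functions $\phi_\iota$ constructed in Section \ref{p4} are piecewise polynomials, obtained from rational linear systems of dimension $O(\log M)$. The coefficients of $R_j$ on piecewise linear paths, and the covariance of $\zeta_j$, are explicit integrals of these functions against power kernels. Quadrature computes them to inverse polynomial accuracy in polynomial time. Such accuracy suffices, since $\xi_\Phi$ depends on these numbers with a Lipschitz constant polynomial in $M$. \qed

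\subsection{Proof of Corollary \ref{nets}}

Suppose that such controls exist. As a proof of $\Phi$, submit a circuit control. The verifier estimates its cost within $\gamma/20$ by Monte Carlo, and accepts if the estimate is below $2\gamma/5$.

This takes polynomial time. Indeed, the values of $B^H$ at positive grid times have densities bounded by a polynomial in $|\Phi|$. Simulating them to inverse polynomial accuracy therefore reproduces the rounded inputs of the circuit, except with probability $\gamma/1000$.

If $\Phi$ is true, some submission has cost at most $3\gamma/10$. If $\Phi$ is false, every submission is an admissible control and has cost at least $\gamma/2$. Thus a PSPACE-complete problem lies in MA. \qed

\section{Proofs of Lemmas \ref{euler} and \ref{runge}}\label{p4}

\subsection{Proof of Lemma \ref{euler}}

Given actions $(a_j)$, let $u=a_j$ on $[s_j,s_{j+1})$. Conversely, given $u$, put $a_0=0$, and let $a_{j+1}$ be the smallest element of $\mathbb A_m$ such that
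\[
\Big|\varrho(s_j,X^u|_{s_j},a_{j+1})-m\int_{s_j}^{s_{j+1}}\varrho(s_j,X^u|_{s_j},u(t))\,dt\Big|\le\frac1m .
\]
It exists by the intermediate value theorem and A1, and it is $\F_{s_{j+1}}$-measurable. In both directions, A1 gives
\[
\max_l\Big|X^u(s_l)-B^H(s_l)-\frac1m\sum_{j<l}\varrho(s_j,X^u|_{s_j},a_j)\Big|\le C\big(m^{-1}+\omega(1/m)\big).
\]
The discrete Gronwall inequality yields $\|X^u-\bar X\|\le C(m^{-1}+\omega(1/m))$. Taking expectations proves the lemma. \qed

\subsection{Proof of Lemma \ref{runge}}

All constants in this proof are absolute. Write $(1-y)^{-1-\alpha}=\sum_kb_ky^k$, so that
\[
b_k=\prod_{i=1}^k(1+\alpha/i)\in[2^{-k},k+1].
\]
For $z\le1$ put $x=1/(2-z)\in(0,1]$. The sets $J_0$, $J_1$ and $(-\infty,-7]$ become $[\frac12,1]$, $[\frac16,\frac15]$ and $(0,\frac19]$. Since $r-z=x^{-1}(1-x(2-r))$, formula (\ref{tail}) reads
\begin{equation}\label{series}
G_\phi(z)=-\alpha\,x^{1+\alpha}\sum_{k\ge0}b_k\mu_kx^k,\qquad\mu_k=\int\phi(r)(2-r)^kdr .
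\end{equation}

\smallskip
\noindent\emph{Step 1: a polynomial with the required values.} For an integer $D\ge1$, let $T(x)=\sum_{k\le D}b_k(1-x)^k$. Then $0\le x^{1+\alpha}T(x)\le1$ on $(0,1]$, and
\[
1-x^{1+\alpha}T(x)\le\sum_{k>D}(k+1)(5/6)^k\qquad\text{on }[\tfrac16,1].
\]
Let $U$ be the Bernstein polynomial of degree $D$ of the indicator of $[\frac13,1]$ if $\iota=0$, and of $[\frac17,\frac13]$ if $\iota=1$. The three sets are at distance at least $\frac1{42}$ from $\frac17$ and $\frac13$. By Hoeffding's inequality, $U$ is within $2e^{-2D/42^2}$ of that indicator on them.

Write $TU=\sum_{k\le2D}p_kx^k$. Then $\sum|p_k|\le C^D$, and $x^{1+\alpha}TU$ is within $Ce^{-D/C}$ of $\mathbf 1_{J_\iota}(z)$ on the three sets.

\smallskip
\noindent\emph{Step 2: matching moments.} Let $E\ge2D$, $0<\rho\le\frac14$, and set $p_k=0$ for $k>2D$. We look for
\[
\phi(r)=\rho^{-1}\big((1-y^2)^+\big)^3q(y),\qquad y=(2-r)/\rho,
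\]
where $q$ is a polynomial of degree at most $E$. The conditions $-\alpha b_k\mu_k=p_k$, $0\le k\le E$, become
\[
\int_{-1}^1y^k(1-y^2)^3q(y)\,dy=-\frac{p_k}{\alpha b_k\rho^k},\qquad0\le k\le E .
\]
The coefficients of a polynomial of degree $E$ are at most $C^E$ times its norm in $L^2[-\frac12,\frac12]$, as its Legendre expansion shows. The Gram matrix of this system therefore has an inverse of norm at most $C^E$. If $|q|_1$ denotes the sum of the absolute values of the coefficients of the solution, then
\[
|\alpha|\,|q|_1\le C_2^E\,(C/\rho^2)^D
\]
for an integer $C_2\ge1$ independent of $\rho$.

Fix $\rho=1/(4C_2)$. Since $|\mu_k|\le2\rho^k|q|_1$ and $b_k\le2^k$, the terms of (\ref{series}) with $k>E$ contribute at most
\[
2\sum_{k>E}(2\rho)^k\,|\alpha|\,|q|_1\le2^{1-E}(C/\rho^2)^D .
\]
Take $E$ to be a sufficiently large fixed multiple of $D$, so that this is at most $e^{-D}$. Then take $D=\lceil C\log(1/\eta)\rceil$. The total error is at most $\eta$, and
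\[
\|\phi\|_{C^2}\le CE^2|q|_1\le|\alpha|^{-1}\eta^{-C_0}.
\]
This proves the lemma. \qed

\end{document}
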